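# Optimal Lattices for Low-Rate Sampling of Isotropically Bandlimited Signals in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Agrell–Csébfalvi lower bound on the error variance of lattice sampling with best linear interpolation is met by every lattice shape at low enough rates, provided that the samples are noise-free and the spectrum is constant on a ball. It is shown that with white measurement noise of any positive variance, the corresponding bound is never met in dimensions $d\ge2$. The smallest gap over all lattices is determined, including the constant, as the rate tends to zero with $d$ fixed. If $d\not\equiv1\pmod4$, the optimal lattices approach the minimizers of an Epstein zeta function. For $d=8$ they approach $E_8$, which is not the dual of the best covering lattice. If $d=5,9,13,\ldots$, they degenerate into parallel lines of samples, and their gap is smaller than that of any fixed shape by a power of the rate. The same theorems give the least variance of the number of points of a unit-covolume lattice in a randomly translated ball of radius $R\to\infty$. Its order is $R^{d-1}$ in the first case and $R^{d-1-2/(d^2+2d-2)}$ in the second. Without noise, every fixed shape is also shown to be suboptimal at low rates if the spectrum is radial, smooth, positive, and decreasing on the closed ball.

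## I. Introduction

For a signal whose spectrum fills a ball, the lattice that permits perfect reconstruction at the lowest rate is the dual of the densest lattice packing [1]. Agrell and Csébfalvi [2] treated lower rates, assuming a constant spectrum and exact samples. They derived a lower bound on the error variance and showed that a lattice meets it once the spectral replicas cover the frequency domain. The dual of the best covering lattice therefore meets it over the widest range of low rates. They found this surprising in view of [3], where the best packing lattice is optimal at low rates under exponential-decay assumptions.

At very low rates, however, a large set of lattices meets the bound, and any measurement noise breaks the tie. The deciding quantity turns out to be the variance of the number of lattice points in a randomly translated ball of radius $R$, which has a long history [4], surveyed in [5]. After averaging over $R$, it is governed by an Epstein zeta function [6], [7]. For a fixed lattice and without averaging, Parnovski and Sobolev [8] showed that its order is $R^{d-1}$ unless $d\equiv1\pmod4$, in which case a power of $\log R$ is gained along a sequence of radii. Konyagin, Skriganov, and Sobolev [9] showed that a fixed lattice never gains more than a factor $\exp(c(\log\log R)^4)$. A designer, however, knows the radius and chooses the lattice afterwards. That minimization does not appear to have been solved.

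In this paper, we solve it asymptotically in every dimension $d\ge2$, with constants expressed through the minimum of the Epstein zeta function. This gives a sharp improvement of the noisy counterpart of the bound in [2], together with lattices that attain it. For $d\not\equiv1\pmod4$, these are small, rate-dependent deformations of an Epstein minimizer. For $d\equiv1\pmod4$, they are strongly anisotropic, although the signal is isotropic, and they gain a power of $R$ at every large radius. The theorems of [2] are not contradicted, but their covering criterion does not extend to noisy sampling in the low-rate limit.

Finally, we show that the criterion does not extend to noise-free sampling with a smooth, positive, decreasing spectrum either, and we evaluate the constants in dimensions $2$, $8$, and $9$.

## II. Definitions and problem statement

A zero-mean stationary process on $\mathbb R^d$ has power spectral density $S$, supported on $\Delta=\{\omega:\|\omega\|\le\omega_0\}$, and variance $\sigma^2=(2\pi)^{-d}\int S$. Except in Sec. IV, $S$ is constant on $\Delta$.

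The process is sampled at rate $r$ on the lattice $(2\pi/r)L$. Here $L$, called the *shape*, is a lattice of covolume one, and $a=a(L)$ denotes its minimum distance. The frequency-domain lattice is $rL^*$. Its Voronoi cell $\Omega$ has volume $r^d$, and $\mathbb E$ denotes the average over $\omega\in\Omega$. We put
$$T\triangleq\frac{2\pi\omega_0}{r},\qquad V\triangleq\frac{\operatorname{vol}\Delta}{r^d},$$
so that low rates correspond to large $T$. The number of spectral replicas that cover $\omega$ is
$$N(\omega)\triangleq\#\{\lambda\in rL^*:\omega+\lambda\in\Delta\},$$
and $U\triangleq N/V$ satisfies $\mathbb EU=1$.

The samples are disturbed by additive white noise of variance $\nu\sigma^2$, uncorrelated with the signal. Let $\sigma_{\rm e}^2$ be the error variance of the best linear interpolator, averaged over a cell of the sampling lattice.

For a constant spectrum, the correlation coefficient at distance $u/\omega_0$ is
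$$\psi(u)=c_d\,u^{-(d+1)/2}j(u),\qquad j(u)\triangleq\sqrt{\pi u/2}\,J_{d/2}(u),$$
where $c_d=2^{(d+1)/2}\Gamma(d/2+1)/\sqrt\pi$ and $\psi(0)=1$. The function $j$ is bounded, and Hankel's expansion of the Bessel function gives
$$j(u)=\cos\Big(u-\phi+\frac\mu u\Big)+O(u^{-2}),\qquad \phi\triangleq\frac{(d+1)\pi}4,\quad \mu\triangleq\frac{d^2-1}8. \tag{1}$$

For an $n$-dimensional lattice $L$ of covolume one, let
$$Z(L)\triangleq\sum_{x\in L\setminus\{0\}}\|x\|^{-n-1},\qquad Z_n\triangleq\min_L Z(L).$$
By Mahler's compactness theorem, the minimum exists, and lattices with $Z(L)\to Z_n$ approach the set of minimizers. Up to isometry, the unique minimizer is the hexagonal lattice for $n=2$ [10], $E_8$ for $n=8$, and the Leech lattice for $n=24$ [11].

The problem is to minimize $\sigma_{\rm e}^2$ over $L$ for given $T$, as $T\to\infty$ with $d$ fixed. A *family* is a choice of a shape $L_T$ for each $T$, possibly only along a sequence $T\to\infty$.

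## III. The reconstruction error with noisy samples

We first express the error for a general bounded $S$. For $\nu=0$, the expression is that of [3]. Let
$$X(\omega)\triangleq\frac{r^d}{\int S^2}\sum_{\lambda\in rL^*}S^2(\omega+\lambda),\qquad Y(\omega)\triangleq\frac{r^d}{\int S}\sum_{\lambda\in rL^*}S(\omega+\lambda).$$
The noisy samples have spectral density $r^{-d}(\int S)(Y+\nu)$ on $\Omega$. Their cross-spectral density with the signal at a point $x$ is $\sum_\lambda S(\omega+\lambda)e^{i\langle\omega+\lambda,x\rangle}$. By the orthogonality principle, the best linear estimate at $x$ has variance $(2\pi)^{-d}$ times the integral over $\Omega$ of the squared modulus of the latter divided by the former. Averaging over $x$ removes the cross terms and leaves
$$\sigma^2-\sigma_{\rm e}^2=\Big(\frac r{2\pi}\Big)^d\,\frac{\int S^2}{\int S}\;\mathbb E\,\frac X{Y+\nu}, \tag{2}$$
with $0/0=0$.

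For a constant spectrum, define
$$\sigma_{\rm lb}^2\triangleq\sigma^2\Big(1-\frac1{(1+\nu)V}\Big).$$
When $\nu=0$ and $V\ge1$, this is the bound of [2].

**Theorem 1.** *Let $d\ge2$ and $\nu>0$, and let $S$ be constant on $\Delta$. For every lattice and every rate,*
$$\sigma_{\rm e}^2-\sigma_{\rm lb}^2=\frac{\nu\sigma^2}{(1+\nu)^2V}\;\mathbb E\,\frac{(U-1)^2}{U+\nu}>0. \tag{3}$$

*Proof.* Here $X=Y=U$, and the right-hand side of (2) is $(\sigma^2/V)\,\mathbb E[U/(U+\nu)]$. The equality in (3) follows by averaging the identity
$$\frac U{U+\nu}=\frac1{1+\nu}+\frac{\nu(U-1)}{(1+\nu)^2}-\frac{\nu(U-1)^2}{(1+\nu)^2(U+\nu)}.$$

The Fourier coefficients of the periodic function $U$ are $\psi(T\|x\|)$, $x\in L$. To show that $U$ is not constant, it therefore suffices to prove that
$$\sup_{k\ge1}|\psi(kt)|>0\qquad\text{for every }t>0. \tag{4}$$
If (4) failed, (1) would give
$$kt-\phi+\frac\mu{kt}\in\frac\pi2+\pi\mathbb Z+O(k^{-2}).$$
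Combining these relations for $k$, $2k$, and $3k$ with weights $1,-2,1$ yields $\mu/(3kt)\in\pi\mathbb Z+O(k^{-2})$. This is false for large $k$, because $\mu>0$. ∎

**Example 1.** For $d=1$, the equality in (3) still holds, but $\mu=0$ and $j(u)=\sin u$. The samples are then uncorrelated, and the gap vanishes, whenever $T\in\pi\mathbb Z$. For $d=5,9,\ldots$, (1) shows that $j(u)$ is close to $\pm\sin u$ for large $u$. All samples on one line can then be made almost uncorrelated, which is the mechanism behind Theorem 3.

We define the *normalized gap* $g_T(L)$ by
$$\sigma_{\rm e}^2=\sigma_{\rm lb}^2+\frac{\nu\,\sigma^2c_d^2}{(1+\nu)^3\,V\,T^{d+1}}\;g_T(L), \tag{5}$$
and call a family *asymptotically optimal* if $g_T(L_T)/\inf_Lg_T(L)\to1$. The gap will be compared with
$$W_T(L)\triangleq\sum_{x\in L\setminus\{0\}}\frac{j(T\|x\|)^2}{\|x\|^{d+1}}.$$
By (3) and Parseval's identity,
$$g_T=\frac{T^{d+1}}{c_d^2}\,\mathbb E\Big[(U-1)^2\,\frac{1+\nu}{U+\nu}\Big],\qquad W_T=\frac{T^{d+1}}{c_d^2}\,\mathbb E(U-1)^2. \tag{6}$$
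The second identity is Kendall's formula [4], [6]. It says that the number of points of $L^*$ in a randomly translated ball of radius $R=T/2\pi$ has variance
$$\operatorname{Var}N=\pi^{-2}R^{d-1}\,W_T(L). \tag{7}$$

**Lemma 1.** *Let $d\ge2$. If $g_T$ or $W_T$ is bounded along a family, then $Ta\to\infty$ and $g_T/W_T\to1$ along it. The noise level $\nu>0$ may vary arbitrarily with $T$.*

*Proof.* Since $\mathbb E[(U+\nu)/(1+\nu)]=1$, the Cauchy–Schwarz inequality shows that both expectations in (6) are at least
$$(\mathbb E|U-1|)^2\ge\sup_{k\ge1}\psi(kTa)^2.$$
The function $t\mapsto\sup_k\psi(kt)^2$ is lower semicontinuous, equals $1$ at $t=0$, and is positive by (4). It is thus bounded away from zero on every interval $[0,t_0]$. If $Ta\le t_0$ along a subsequence, both $g_T$ and $W_T$ would tend to infinity along it. Hence $Ta\to\infty$.

The covering radius of $L^*$ is at most $d/(2a)$ [12]. That of $rL^*$ is therefore at most $\epsilon\omega_0$, where
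$$\epsilon=\frac{\pi d}{Ta}. \tag{8}$$
For $\epsilon<1$, the union of the Voronoi cells of the $N(\omega)$ points of $(\omega+rL^*)\cap\Delta$ contains $(1-\epsilon)\Delta$ and lies in $(1+\epsilon)\Delta$. Thus $(1-\epsilon)^d\le U\le(1+\epsilon)^d$. The factor $(1+\nu)/(U+\nu)$ lies between $1$ and $1/U$, so it tends to $1$ uniformly. ∎

Because $W_T(\mathbb Z^d)$ is bounded, Lemma 1 applies to all families that compete for the infimum. It therefore suffices to prove the two main results, Theorems 2 and 3, for $W_T$. For the first of them, let
$$h(t)\triangleq\frac1{\zeta(d+1)}\sum_{k\ge1}\frac{\cos^2(kt-\phi)}{k^{d+1}},\qquad \eta_d\triangleq\min_th(t).$$

**Theorem 2.** *Let $d\ge2$, $d\not\equiv1\pmod4$, and $\nu>0$, and let $S$ be constant on $\Delta$. Then $0<\eta_d<1/2$ and*
$$\lim_{T\to\infty}\inf_Lg_T(L)=\lim_{T\to\infty}\inf_LW_T(L)=\eta_dZ_d.$$
*Every asymptotically optimal family approaches the set of minimizers of $Z$.*

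*Proof.* The function $h$ is $\pi$-periodic and nonconstant with mean $1/2$, so $\eta_d<1/2$. For positivity we use the first two terms, as in [8]. If $\cos(t-\phi)=\cos(2t-\phi)=0$, then $\phi\in\pi/2+\pi\mathbb Z$, which means $d\equiv1\pmod4$.

By (1), $j(u)^2=\cos^2(u-\phi)+O(1/u)$. Writing every nonzero lattice vector as a positive multiple of a primitive one gives
$$W_T(L)=\zeta(d+1)\sum_{x\text{ primitive}}\frac{h(T\|x\|)}{\|x\|^{d+1}}+O\Big(\frac{Z(L)}{Ta}\Big), \tag{9}$$
with an implied constant that depends only on $d$. By Lemma 1, any family with bounded $W_T$ thus satisfies
$$W_T(L_T)\ge(\eta_d-o(1))\,Z(L_T). \tag{10}$$
This proves the lower bound. It also proves the last assertion, once the bound is shown to be attained.

To attain it, fix $L_0$ with $Z(L_0)=Z_d$ and $0<\delta<1/2$. Choose pairwise nonparallel primitive vectors $x_1,\ldots,x_m\in L_0$ whose multiples account for all but $\delta$ of $Z(L_0)$. Draw $M$ according to Haar measure from
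$$\mathcal M=\{M\in SL_d(\mathbb R):\|M-I\|_{\rm op}<\delta\}.$$
We claim that $(T\|Mx_1\|,\ldots,T\|Mx_m\|)$ becomes uniformly distributed modulo $\pi$ as $T\to\infty$.

For integers $n_1,\ldots,n_m$, not all zero, let $\Phi(M)=\sum_in_i\|Mx_i\|$. Suppose that $\Phi$ equals a constant $c$ on $SL_d(\mathbb R)$. By homogeneity, $\Phi(M)=c(\det M)^{1/d}$ whenever $\det M>0$. Passing to limits of rank one gives
$$\sum_in_i|\langle u,x_i\rangle|=0\qquad\text{for all }u\in\mathbb R^d.$$
At a point $u$ orthogonal to $x_i$ and to none of the other chosen vectors, all terms except the $i$th are differentiable. This forces $n_i=0$ for every $i$, a contradiction.

Hence $\Phi$ is a nonconstant real-analytic function on a connected manifold. Its critical set has measure zero, so the random variable $\Phi(M)$ has a density. By the Riemann–Lebesgue lemma, the mean of $e^{2iT\Phi(M)}$ tends to zero. The claim follows from Weyl's criterion.

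For every large $T$, there is consequently an $M\in\mathcal M$ with $h(T\|Mx_i\|)<\eta_d+\delta$ for all $i$. Since $h\le1$ and $\|Mx\|\ge(1-\delta)\|x\|$, (9) yields
$$W_T(ML_0)\le(1-\delta)^{-d-1}\big[(\eta_d+\delta)Z_d+\delta\big]+O(1/T).$$
Letting first $T\to\infty$ and then $\delta\to0$ completes the proof. ∎

For $d\equiv1\pmod4$ we have $\eta_d=0$, and (10) says nothing. We instead split the lattice into lines parallel to a shortest vector. The line through the origin contributes $2a^{-d-1}H(Ta)$ to $W_T$, where
$$H(t)\triangleq\sum_{k\ge1}k^{-d-1}j(kt)^2.$$
Lemma 2 determines how small this contribution can be made. Lemma 3 shows that no such tuning is possible on distant lines. They involve the constants
$$A\triangleq2\mu^2\Big(\zeta(d+3)-\frac{\zeta(d+1)^2}{\zeta(d-1)}\Big),\qquad b\triangleq\frac12\int_{\mathbb R}\frac{du}{(1+u^2)^{(d+1)/2}}=\frac{\sqrt\pi\,\Gamma(d/2)}{2\,\Gamma((d+1)/2)}.$$
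For $d\ge5$, the Cauchy–Schwarz inequality gives $A>0$.

**Lemma 2.** *Let $d\ge5$ and $d\equiv1\pmod4$. Then $\liminf_{t\to\infty}2t^2H(t)=A$. This limit is attained along*
$$t_m=m\pi+\frac{z_0}{m\pi},\qquad z_0=-\frac{\mu\,\zeta(d+1)}{\zeta(d-1)}.$$

*Proof.* Write $t=m\pi+z/t$, where $m\pi$ is a multiple of $\pi$ nearest to $t$. By (1),
$$|j(kt)|=\Big|\sin\frac{kz+\mu/k}{t}\Big|+O\big((kt)^{-2}\big).$$
If $t^2H(t)$ is bounded along a sequence $t\to\infty$, the term $k=1$ shows that $z$ is bounded. It therefore suffices to consider sequences along which $z$ has a finite limit $z_*$.

Along such a sequence, $t|j(kt)|\to|kz_*+\mu/k|$ for each $k$, and $t|j(kt)|=O(k)$ uniformly. Since $\sum k^{1-d}<\infty$, dominated convergence gives
$$t^2H(t)\to\zeta(d-1)z_*^2+2\mu\zeta(d+1)z_*+\mu^2\zeta(d+3).$$
This quadratic has its minimum $A/2$ at $z_*=z_0$, which is the limit of $z$ along $t_m$. ∎

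**Lemma 3.** *Fix a positive integer $m$, and put $\ell(u)=\sqrt{1+u^2}$ and $u_k=(k+\xi)/K$. As $K\to\infty$,*
$$\frac1K\sum_{k\in\mathbb Z}\frac{j(F\ell(u_k))^2}{\ell(u_k)^{d+1}}\to b,$$
*uniformly for $\xi\in\mathbb R$ and $K\le F\le K^m$.*

*Proof.* We have $j(F\ell)^2=\frac12+\frac12\cos(2F\ell-2\phi)+O(1/F)$. The constant term produces a Riemann sum that tends to $b$. It remains to show that
$$\frac1K\sum_k\ell(u_k)^{-d-1}e^{2iF\ell(u_k)}\to0. \tag{11}$$

We use van der Corput's test [13, Ths. 5.9, 5.11, 5.13]. If $p\ge2$ and a real $C^p$ function satisfies $c_1\tau\le|f^{(p)}|\le c_2\tau$ on an interval $I$ of length $|I|\ge1$, where $c_1,c_2,\tau>0$, then
$$\sum_{k\in I}e^{if(k)}=O_{p,c_1,c_2}\big(|I|\tau^\theta+|I|^{1-2^{2-p}}\tau^{-\theta}\big),\qquad\theta=\frac1{2^p-2}. \tag{12}$$
Let $p\ge2$ be the least integer with $F\le K^{p-1/2}$, and put $\tau=F/K^p$. Then $p\le m+1$ and $K^{-3/2}\le\tau\le K^{-1/2}$.

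Each of $\ell'',\ldots,\ell^{(m+1)}$ is a nonzero polynomial divided by a power of $\ell$, and so has finitely many zeros. Given $\delta>0$, remove from the $u$-axis two tails and small open intervals around these zeros, such that the integral of $\ell^{-d-1}$ over the removed set is less than $\delta$. The removed terms contribute at most $\delta+O(1/K)$ to (11).

Finitely many compact intervals remain. On each of them, $f(k)=2F\ell(u_k)$ satisfies the hypothesis of (12), with $c_1,c_2$ independent of $K$, $F$, and $\xi$. Since $2^{2-p}\ge2\theta$, the unweighted sum over any subinterval, divided by $K$, is
$$O\big(\tau^\theta+(\tau K^2)^{-\theta}+K^{-1}\big)=O(K^{-\theta/2}).$$
Partial summation inserts the smooth weight $\ell^{-d-1}$. As $\delta$ is arbitrary, (11) follows. ∎

To state the second main result, let
$$q\triangleq(d-1)(d+3),\qquad\gamma\triangleq\frac2{q+1}=\frac2{d^2+2d-2},$$
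$$s_0\triangleq\Big(\frac{qA}{bZ_{d-1}}\Big)^{1/(q+1)},\qquad C_d\triangleq\Big(1+\frac1q\Big)\,bZ_{d-1}\,s_0.$$
The function $As^{-q}+bZ_{d-1}s$ of $s>0$ has its unique minimum $C_d$ at $s_0$, and it tends to infinity at both ends of its domain.

**Theorem 3.** *Let $d\ge5$, $d\equiv1\pmod4$, and $\nu>0$, and let $S$ be constant on $\Delta$. Then*
$$\lim_{T\to\infty}T^\gamma\inf_Lg_T(L)=\lim_{T\to\infty}T^\gamma\inf_LW_T(L)=C_d.$$
*In every asymptotically optimal family, $a(L_T)\sim(s_0T^{-\gamma})^{d-1}$. Moreover, the orthogonal projection of $L_T$ along a shortest vector, rescaled to covolume one, approaches the set of minimizers of $Z$ in dimension $d-1$.*

*Proof.* Let $v$ be a shortest nonzero vector of $L$, and write its length as $a=(sT^{-\gamma})^{d-1}$. The projection $P$ of $L$ onto $v^\perp$ is a lattice of covolume $1/a$, so $P_0=a^{1/(d-1)}P$ has covolume one.

The points of $L$ that project onto $w\in P\setminus\{0\}$ are $w+(k+\xi)v$, $k\in\mathbb Z$, for some real $\xi$. Their lengths are $\|w\|\ell(u_k)$ with $K=\|w\|/a$. Put $F=T\|w\|=TaK$ and $\kappa=\gamma/(2d)$. Minkowski's theorem gives $a=O(1)$. If $Ta\ge1$ and $K\ge T^\kappa$, then $K\le F\le K^{2+1/\kappa}$ for large $T$. By Lemma 3, the line above $w$ then contributes
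$$(b+o(1))\,a^{-1}\|w\|^{-d} \tag{13}$$
to $W_T(L)$. The $o(1)$ term is uniform over all $L$ with $Ta\ge1$ and all $w$ with $\|w\|\ge aT^\kappa$.

Suppose that $Ta\ge1$ and that the minimum distance of $P$ is at least $aT^\kappa$. We may then sum (13) over all $w\ne0$ and add the line through the origin, obtaining
$$W_T(L)=2a^{-d-1}H(Ta)+(b+o(1))\,a^{1/(d-1)}Z(P_0).$$
Since $T^{-2}a^{-d-3}=T^{-\gamma}s^{-q}$, this reads
$$T^\gamma W_T(L)=2(Ta)^2H(Ta)\,s^{-q}+(b+o(1))\,Z(P_0)\,s. \tag{14}$$

For the upper bound, take $P_0$ with $Z(P_0)=Z_{d-1}$ and let
$$L_T=a\mathbb Z\times a^{-1/(d-1)}P_0, \tag{15}$$
where $Ta$ is a number $t_m$ from Lemma 2 nearest to $T(s_0T^{-\gamma})^{d-1}$. The latter quantity tends to infinity, because $\gamma(d-1)<1$, and the $t_m$ have bounded gaps. Hence $s\to s_0$. The minimum distance of $P$ is of order $aT^{\gamma d}$, so (14) applies. Lemma 2 gives $T^\gamma W_T(L_T)\to C_d$.

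For the lower bound, consider any family with $W_T=O(T^{-\gamma})$. Lemma 1 gives $Ta\to\infty$. If $P$ had a nonzero vector shorter than $aT^\kappa$, some multiple $w$ of it would satisfy $aT^\kappa\le\|w\|\le2aT^\kappa$. By (13), this one line would give
$$W_T\ge c\,a^{-d-1}T^{-d\kappa}\ge c'\,T^{-\gamma/2}, \tag{16}$$
with positive constants that depend only on $d$. This is impossible for large $T$. Thus (14) applies, and by Lemma 2,
$$T^\gamma W_T\ge(1-o(1))\big(As^{-q}+bZ(P_0)s\big)\ge(1-o(1))\,C_d.$$
If $T^\gamma W_T\to C_d$, these inequalities force $s\to s_0$ and $Z(P_0)\to Z_{d-1}$. ∎

Any fixed shape satisfies (16) for large $T$, in agreement with the stronger fixed-lattice bound in [9]. In dimensions $5,9,13,\ldots$, the dual of the best covering lattice therefore misses the optimal gap by a power of the rate, as does every other fixed shape.

By (7), Theorems 2 and 3 also settle the counting problem. Among all lattices of covolume one in dimension $d\ge2$, as $R\to\infty$,
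$$\inf\operatorname{Var}N\sim\begin{cases}\pi^{-2}\eta_dZ_d\,R^{d-1},&d\not\equiv1\pmod4,\\[2pt] \pi^{-2}(2\pi)^{-\gamma}C_d\,R^{d-1-\gamma},&d\equiv1\pmod4.\end{cases}$$

## IV. The reconstruction error with a decreasing spectrum

The tie between lattices in [2] can also be broken without noise, by letting the spectrum decrease. The good lattices then degenerate in every dimension $d\ge2$, and the effect appears in the leading term of the recovered power $\sigma^2-\sigma_{\rm e}^2$.

**Theorem 4.** *Let $d\ge2$ and $\nu=0$. Let $S(\omega)=\chi(\|\omega\|^2/\omega_0^2)$ on $\Delta$, where $\chi\in C^\infty[0,1]$ is positive, nonincreasing, and nonconstant. There are $\delta,t_0>0$, depending only on $d$ and $\chi$, with the following property. At all sufficiently low rates, every sampling lattice with minimum distance at least $t_0/\omega_0$ recovers at most $1-\delta$ times the power recovered by some rectangular lattice of the same rate.*

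*Proof.* Rescale so that $\omega_0=1$. The minimum distance of the sampling lattice is then $Ta$. By (2), the recovered power at a given rate is proportional to $\mathbb E[X/Y]$. The functions $X$ and $Y$ are normalized Riemann sums of $S^2$ and $S$, whose cells have diameter at most $2\pi d/(Ta)$ by (8). Hence $\mathbb E[X/Y]\to1$ uniformly as $Ta\to\infty$. It remains to find rectangular lattices for which $\mathbb E[X/Y]$ has a limit greater than $1$ as $r\to0$.

Expand $\chi$ about $1$ to high order. The Fourier transform of $(1-\|\omega\|^2)^n$ restricted to $\Delta$ is a multiple of $u^{-d/2-n}J_{d/2+n}(u)$. The Taylor remainder, extended by zero, has as many continuous derivatives as we wish. The same holds for $\chi^2$. The transforms of $S/\int S$ and $S^2/\int S^2$ are therefore
$$\alpha\psi(u)+O(u^{-(d+3)/2})\qquad\text{and}\qquad\beta\psi(u)+O(u^{-(d+3)/2}), \tag{17}$$
where $\alpha=\chi(1)\operatorname{vol}\Delta/\int S$ and $\beta=\chi(1)^2\operatorname{vol}\Delta/\int S^2$. The assumptions give $\int S^2>\chi(1)\int S$, so $\alpha>\beta>0$.

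Sample on $t\mathbb Z\times t'\mathbb Z^{d-1}$, where $t$ is fixed and $t'\to\infty$ is determined by the rate. The Riemann sums in the last $d-1$ variables converge uniformly. Thus $X$ and $Y$ tend uniformly to continuous $2\pi/t$-periodic functions $X_t$ and $Y_t$ of the first variable, both with mean one. For $k\ne0$, the $k$th Fourier coefficients of $Y_t$ and $X_t$ are the two expressions in (17) at $u=|k|t$.

In particular, $X_t-1$ and $Y_t-1$ are uniformly $O(t^{-(d+1)/2})$. For large $t$, it follows that $Y_t\ge1/2$ and $\mathbb E[X/Y]\to\mathbb E[X_t/Y_t]$. The identity
$$\frac{X_t}{Y_t}=1+(X_t-Y_t)+\frac{(Y_t-X_t)(Y_t-1)}{Y_t}$$
and Parseval's identity now give
$$\mathbb E\frac{X_t}{Y_t}=1+2c_d^2\,\alpha(\alpha-\beta)\,t^{-d-1}H(t)+O(t^{-d-2}).$$
For large $t\in\phi+\pi\mathbb Z$, we have $H(t)\ge j(t)^2\ge1/2$, so the right-hand side exceeds $1$. Fixing one such $t$ completes the proof. ∎

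## V. Numerical results

The constants can be evaluated wherever the minimizer of $Z$ is known. We have $Z_2\approx8.893$ and, from the theta series of $E_8$ [14],
$$Z_8=240\cdot2^{-9/2}\zeta(9/2)\zeta(3/2)\approx29.22.$$
Minimizing $h$ gives
$$\eta_2=\frac12-\frac{\pi^3}{36\sqrt3\,\zeta(3)}\approx0.0863,\qquad\eta_3=\frac1{16},\qquad\eta_8\approx0.00102.$$

Table I compares the optimum with the performance of a fixed shape. For fixed $L$, the average of $g_T(L)$ over $T_0\le T\le2T_0$ tends to $Z(L)/2$, by (9) and Lemma 1. This is the classical radius-averaged quantity of [6], [7].

**Table I.** The normalized gap as $T\to\infty$, for a constant spectrum and any $\nu>0$.

| $d$ | Limiting structure | $\inf_Lg_T(L)$ | Best fixed shape, on average |
|---|---|---|---|
| 2 | Hexagonal | $0.768$ | $4.45$ |
| 3 | Minimizer of $Z$ | $Z_3/16$ | $Z_3/2$ |
| 8 | $E_8$ | $0.0299$ | $14.6$ |
| 9 | Parallel lines arranged as $E_8$ | $12.85\,T^{-2/97}$ | $Z_9/2$ |

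In dimension $2$, the limiting shape agrees with the covering criterion. Nevertheless, a vanishingly small deformation, matched to the rate, reduces the average gap by a factor of about $5.8$.

In dimension $8$, the two criteria disagree. The lattice $E_8$ is self-dual and is a worse covering than $A_8^*$ [14, Ch. 2]. The dual of the best covering lattice thus has $Z>Z_8$, and by (10) it is suboptimal at all sufficiently low rates. This adds a theoretical reason to the numerical preference for $E_8$ reported in [2].

In dimensions $9$ and $25$, the lattices (15) are fully explicit, with $P_0$ equal to $E_8$ and the Leech lattice, respectively. The exponent $\gamma$ is small, and the table should not be read as a prediction at moderate rates.

## VI. Conclusions

The exactness of the bound in [2] at low rates relies on both exact samples and a constant spectrum. With white noise of any positive variance, (5) and Theorems 2 and 3 give the asymptotically best possible correction to the corresponding bound in each fixed dimension $d\ge2$. The role of sphere covering is then taken by the Epstein zeta function, in dimension $d$ if $d\not\equiv1\pmod4$ and in dimension $d-1$ otherwise. Without noise, but with a decreasing spectrum as in Theorem 4, the best lattices keep a bounded minimum distance however low the rate becomes. These results concern lattices in the low-rate limit. The optimum at a given finite rate, and the optimum over nonlattice sampling sets, are not determined here.
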